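# Muon at Rest: A three-halves law for the regularized Muon optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

At a constant step size, Muon stalls at a residual loss floor, and smoothing its orthogonalization map at a scale $\varepsilon$ can remove this floor. We determine how much smoothing is needed. Under the inertial scaling $\eta=h$, $\beta=1-\gamma h$, the critical scale is $\varepsilon\asymp h^{3/2}$. For $C^3$ probability objectives $J(\rho)=R(\int F\,d\rho)$, we construct a modified Hamiltonian that yields a Lyapunov function whenever $h\le c\varepsilon^{2/3}$. This gives stationarity without convexity and, under gradient dominance, exponential convergence at a rate independent of $\varepsilon$ and of the number of particles. The existing guarantee for this scheme requires $h=O(\varepsilon^2)$. The exponent is optimal, and for matrix mean matching we also find the constant. As $\beta\uparrow1$, the threshold for convergence from every initialization with zero momentum is $\varepsilon\sim\kappa_\star L\eta\sqrt{1-\beta}$, where $L$ is the curvature and $\kappa_\star\approx0.168$ is given by a Bessel series. Below it, an open set of initializations is captured by a long cycle with loss of order $L\eta^2/(1-\beta)$, even when the minimizer is linearly stable.

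## 1 Introduction

Normalized optimizers take steps whose length does not shrink with the gradient. This helps far from a minimizer, but it prevents the iteration from stopping near one. The Muon optimizer (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum. With exact polar factors and a constant step, it generically fails to converge even on an isotropic quadratic (Gonon et al., 2026).

Mustafi, Mukherjee and Sriperumbudur (2026) study a regularized version, in which each singular value $\sigma$ of the momentum is mapped to $\sigma/\sqrt{\sigma^2+\varepsilon^2}$. They identify it as a discretization of a damped Hamiltonian probability flow. In their mean-matching experiment, hard Muon stalls while a moderate $\varepsilon$ reaches numerical precision. A large $\varepsilon$, however, gives up the spectral normalization that defines the method.

This raises a quantitative question: ***How small can $\varepsilon$ be, at a given step size, before the residual floor comes back?***

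The available arguments leave a wide gap. The fixed-step theorem of Mustafi et al. requires $\varepsilon\gtrsim h^{1/2}$ for momenta of order one. A descent-lemma argument in the style of Hamiltonian descent (Maddison et al., 2018) needs $\varepsilon\gtrsim h$. Linear stability of a nondegenerate minimizer needs only $\varepsilon\gtrsim h^2$. Li and Tan (2026) point out a similar gap for stabilized Newton–Schulz Muon, where their local and global step-size ranges differ by a factor of order $(1-\beta)^{-2}$. Jawanpuria et al. (2026) give constant-step thresholds for Muon-type maps on quadratics. Itin (2026) studies period-two orbits of saturating momentum methods beyond the linear stability edge, and observes numerically a coexisting cycle below it.

Our first result is that $\varepsilon\gtrsim h^{3/2}$ suffices for general smooth mean-field objectives. The proof starts from the classical modified Hamiltonian of symplectic Euler (Hairer et al., 2006). Such energies have been used in optimization by França et al. (2021) and, for heavy ball under a Lipschitz Hessian, in arXiv:2612.10227. The difficulty here is that one step moves the momentum by order $h\gg\varepsilon$. The scheme can therefore jump over the smoothing layer, and the usual remainder bounds exceed the dissipation. We prove a fourth-derivative inequality for the smoothed nuclear norm that makes the remainder telescope.

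Our second result locates the threshold exactly on the mean-matching problem, and shows that the exponent $3/2$ cannot be improved. The obstruction is a cycle of period proportional to $(1-\beta)^{-1/2}$, on which discretization error replaces the energy lost to damping. Heavy ball is known to cycle on specially constructed objectives (Goujaud et al., 2023), and coexisting periodic attractors are familiar in weakly dissipative maps (Feudel et al., 1996). Here the objective is a fixed isotropic quadratic, and we prove both that the cycle exists below the threshold and that every orbit converges above it.

## 2 The regularized Muon map and its kinetic potential

We use the setting of Mustafi et al. (2026). Let $\Theta=\prod_i\mathbb R^{m_i\times n_i}$ be a finite product with Frobenius norm $|\cdot|$, and let $q=\sum_i\min(m_i,n_i)$. Summing over the singular values of all blocks, define
$$
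\Psi_\varepsilon(P)=\sum_\sigma\big(\sqrt{\sigma^2+\varepsilon^2}-\varepsilon\big),\qquad
\operatorname{Orth}_\varepsilon=\nabla\Psi_\varepsilon,\qquad
d_\varepsilon(P)=\langle P,\operatorname{Orth}_\varepsilon(P)\rangle .
$$
Let $F$ map $\Theta$ to a separable Hilbert space $\mathcal H$, and let $R:\mathcal H\to\mathbb R$. Set $J(\rho)=R(\int F\,d\rho)$ and $J_\star=\inf_{\mathcal P_1(\Theta)}J$. The regularized Muon scheme acts on random variables, with $\theta_0$ integrable, by
$$
\begin{aligned}
P_{k+1}&=\beta P_k+(1-\beta)a_k,\qquad a_k=DF(\theta_k)^*\nabla R(\mathbb EF(\theta_k)),\\
\theta_{k+1}&=\theta_k-\eta\operatorname{Orth}_\varepsilon(P_{k+1}).
\end{aligned}\tag{1}
$$
We write $\rho_k=\operatorname{Law}(\theta_k)$. A probability space with $N$ equally likely points gives the $N$-particle scheme.

**Proposition 1 (Fourth derivative controlled by the Hessian).** *The function $\Psi_\varepsilon$ is smooth. For all $P,V\in\Theta$, the function $\varphi(t)=\Psi_\varepsilon(P+tV)$ satisfies*
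$$
0\le\varphi''\le\frac{|V|^2}{\varepsilon},\qquad
|\varphi'''|\le\frac{2|V|^3}{\varepsilon^2},\qquad
|\varphi^{(4)}|\le\frac{3|V|^2}{\varepsilon^2}\,\varphi''.\tag{2}
$$

The last inequality is a fourth-order analogue of generalized self-concordance (Bach, 2010). It is useful because $\int_0^1\varphi''$ is the pairing of $V$ with an increment of the bounded map $\operatorname{Orth}_\varepsilon$.

## 3 Modified Hamiltonian and fixed-step convergence

Take $\eta=h$ and $\beta=1-\gamma h$, and define
$$
U_k=J(\rho_k)-J_\star,\quad H_k=\mathbb E\Psi_\varepsilon(P_k)+\gamma U_k,\quad A_k=\mathbb E|a_k|^2,\quad D_k=\mathbb E\,d_\varepsilon(P_k).
$$

**Assumption 1 (Third-order smoothness).** $F$ and $R$ are $C^3$, $R$ is bounded below, and $DF$, $D^2F$, $D^3F$, $D^2R$, $D^3R$ are bounded.

Squared loss and cross-entropy are admissible choices of $R$.

**Theorem 1 (Convergence above the three-halves scale).** *Let Assumption 1 hold and fix $\gamma,B>0$. There is $c>0$, depending only on $F,R,q,\gamma,B$, with the following property. Suppose that $U_0\le B$, that $|P_0|\le B$ almost surely, and that*
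$$
0<\varepsilon\le1,\qquad 0<h\le c\,\varepsilon^{2/3}.
$$
*Then there is a functional $\mathcal L_k$ of $\operatorname{Law}(\theta_k,P_k)$ such that*
$$
\tfrac12H_k\le\mathcal L_k\le\tfrac32H_k,\qquad \mathcal L_{k+1}\le\mathcal L_k-ch(A_k+D_k).\tag{3}
$$
*In particular, $h\sum_k(A_k+D_k)\le 3H_0/(2c)$. If the PL inequality $A_k\ge2\lambda U_k$ holds along the trajectory, then*
$$
J(\rho_k)-J_\star\le\frac{3H_0}{\gamma}\exp\Big(-\tfrac23c\min\{1,2\lambda/\gamma\}\,kh\Big).\tag{4}
$$

**Remark 1 (Iteration count).** Under the PL inequality, each further digit of accuracy in (4) costs $O(\varepsilon^{-2/3})$ steps at the largest permitted $h$. The permitted step size depends on neither $\lambda$ nor $N$.

**Remark 2 (Localized form).** Suppose $F$ is merely $C^3$ and the parameters stay in a fixed ball. Replace $F$ by $F\circ\pi$, where $\pi$ is smooth, compactly supported and equal to the identity near that ball. The proof uses $J_\star$ only as a lower bound, so the theorem still holds, with $c$ depending on the ball. This covers bounded trajectories of tanh teacher–student networks.

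## 4 The exact threshold for matrix mean matching

Now take one block, $F(W)=W$, $R(Z)=\frac L2|Z-W_\star|^2$ and $P_0=0$. We allow arbitrary $\eta,\varepsilon,L>0$ and set
$$
\kappa=\frac{\varepsilon}{L\eta\sqrt{1-\beta}} .
$$
With $\mathsf K_1$ the modified Bessel function of the second kind, define
$$
S_b(\phi)=4b\sum_{j\ge1}\mathsf K_1(2\pi jb)\sin(2\pi j\phi),\qquad
\kappa_\star^2=\frac32\max_{b>0,\ \phi\in[0,1]}b^2S_b(\phi).\tag{5}
$$
Fix a maximizing $b_\star$ and let $\nu_\star=\kappa_\star/b_\star$. Evaluating the series gives $\kappa_\star\approx0.168$ and $\nu_\star\approx0.44$. The proofs do not use these numerical values.

**Theorem 2 (Sharp threshold and size of the floor).** *For every $\delta\in(0,\kappa_\star)$ there is $\beta_0<1$, depending only on $\delta$, such that the following hold for $\beta\in(\beta_0,1)$.*

*(a) If $\kappa\ge\kappa_\star+\delta$, then $J(\rho_k)\to0$ geometrically for every $\rho_0$.*

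*(b) If $\kappa\le\kappa_\star-\delta$, there is a nonempty open set $\mathcal O\subset(0,5\nu_\star\eta/\sqrt{1-\beta})$ with the following property. If $r$ singular values of $\mathbb E\theta_0-W_\star$ lie in $\mathcal O$, then the corresponding modes converge to a nonzero cycle, and*
$$
\liminf_{n\to\infty}\frac1n\sum_{k<n}J(\rho_k)\ge(1-\delta)\,\frac{\nu_\star^2}{6}\,\frac{rL\eta^2}{1-\beta}.
$$

*(c) For every $\kappa>0$ and every $\rho_0$, $\limsup_kJ(\rho_k)\le5qL\eta^2/(1-\beta)$.*

Under the inertial scaling, as $\varepsilon\downarrow0$, the infimum of the step sizes for which some initialization fails to converge is therefore
$$
(1+o(1))\left(\frac{\varepsilon}{\kappa_\star L\sqrt\gamma}\right)^{2/3}.
$$
Mean matching satisfies Assumption 1 and the PL inequality, and (b) supplies failing initializations with $U_0=O(h)$. Hence the exponent in Theorem 1 is optimal. The transition is also discontinuous: the worst-case floor is of order $h$ below the threshold and zero above it.

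**Why three halves?** The following heuristic guides the proof. In an oscillation of amplitude $z$, the momentum passes through zero in increments of size $\gamma Lhz$. If these exceed $\varepsilon$, the scheme jumps over the smoothing layer and can gain amplitude of order $h$ per half period. Damping removes amplitude of order $\gamma z^2$ in the same time. A cycle thus needs $\varepsilon/(\gamma Lh)\lesssim z\lesssim\sqrt{h/\gamma}$, which is possible when $\varepsilon\lesssim L\sqrt\gamma\,h^{3/2}$.

**Remark 3 (Least squares).** For $R(Z)=\frac12|(Z-W_\star)X|^2$, residuals $z\,uv^\top$ with $v$ a top eigenvector of $XX^\top$ follow the same scalar recursion, with $L=\|X\|_{\rm op}^2$. So below the threshold, global convergence fails on every such problem with $X\ne0$.

**Remark 4 (Scope).** For the parameters $\eta=0.01$, $\beta=0.99$, $L=1$ of Mustafi et al., the asymptotic threshold is about $1.7\cdot10^{-4}$. Linear stability is lost only near $2.5\cdot10^{-5}$. Since $\beta_0$ is not explicit, this comparison is indicative. Part (b) gives failure with positive probability for finitely many Gaussian particles, but we do not estimate that probability.

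## 5 Conclusion

The regularization that guarantees convergence of constant-step Muon has order $L\eta\sqrt{1-\beta}$. This is the geometric mean of the descent-lemma scale $L\eta$ and the linear-stability scale $L\eta(1-\beta)$. We have identified the exponent for smooth mean-field objectives and the constant for mean matching. The constant for anisotropic objectives remains open.

## References

- F. Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- U. Feudel, C. Grebogi, B. Hunt, J. Yorke (1996). Map with more than 100 coexisting low-period periodic attractors. *Phys. Rev. E* 54.
- G. França, M. I. Jordan, R. Vidal (2021). On dissipative symplectic integration with applications to gradient-based optimization. *J. Stat. Mech.*
- A. Gonon, A.-A. Muşat, N. Boumal (2026). Insights on Muon from simple quadratics. arXiv:2602.11948.
- B. Goujaud, A. Taylor, A. Dieuleveut (2023). Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
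- E. Hairer, C. Lubich, G. Wanner (2006). *Geometric Numerical Integration*, 2nd ed. Springer.
- *Heavy-ball acceleration beyond quadratics via Verlet energies* (2026). arXiv:2612.10227.
- A. Itin (2026). Physics-inspired optimizers beyond the edge of stability: period-two orbits and delayed instability. arXiv:2610.27321.
- P. Jawanpuria, B. Garai, B. Mishra (2026). Constant step sizes for Muon-type spectral optimizers on strongly convex quadratics. arXiv:2610.27747.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- P. Li, V. Y. F. Tan (2026). Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158.
- C. J. Maddison, D. Paulin, Y. W. Teh, B. O'Donoghue, A. Doucet (2018). Hamiltonian descent methods. arXiv:1809.05042.
- A. Mustafi, S. Mukherjee, B. K. Sriperumbudur (2026). Move on Muon: A Hamiltonian probability gradient flow perspective of Muon optimizer. arXiv:2605.23871.

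## A Technical appendices

Write $\Delta X_k=X_{k+1}-X_k$. We use the Euler–Maclaurin identity
$$
\varphi(1)-\varphi(0)=\frac{\varphi'(0)+\varphi'(1)}2-\frac{\varphi''(1)-\varphi''(0)}{12}-\frac1{12}\int_0^1t(1-t)(1-2t)\varphi^{(4)}(t)\,dt.\tag{6}
$$
The last term is bounded by $\frac1{120}\int_0^1|\varphi^{(4)}|$. Since $t(1-t)(1-2t)$ is the derivative of $\frac12t^2(1-t)^2$, it is also bounded by $\int_0^1|\varphi^{(5)}|$.

### A.1 Proof of Proposition 1

It suffices to treat one block at $t=0$. Let $\hat P=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix}$, and define $\hat V$ likewise. With $\zeta=\sqrt{\varepsilon^2+u^2}$,
$$
\sqrt{x^2+\varepsilon^2}-\varepsilon=\frac1\pi\int_0^\infty\log(1+x^2/\zeta^2)\,du .
$$
The nonzero eigenvalues of $\hat P$ are $\pm\sigma$, so $\Psi_\varepsilon(P)=\frac1\pi\int_0^\infty\log|\det(\hat P/\zeta+\mathrm iI)|\,du$. Put $Y=(\hat P+\mathrm i\zeta I)^{-1}$. Differentiation gives, for $j\ge2$,
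$$
\varphi^{(j)}(0)=\frac{(-1)^{j-1}(j-1)!}{\pi}\int_0^\infty\operatorname{Re}\operatorname{tr}(Y\hat V)^j\,du .
$$
The bounds $\|\operatorname{Re}Y\|_{\rm op}\le|P|\zeta^{-2}$ and $|\operatorname{tr}(Y\hat V)^j|\le2\zeta^{-j}|V|^j$ justify the differentiation. The latter also gives the first two upper bounds in (2).

Work in an eigenbasis of $\hat P$ with eigenvalues $x_i$, and set $r_i=\sqrt{x_i^2+\varepsilon^2}$. We have
$$
\int_0^\infty\frac{(1,\ u^2)\,du}{(r_i^2+u^2)(r_j^2+u^2)}=\frac{\pi\,(1,\ r_ir_j)}{2r_ir_j(r_i+r_j)} .
$$
By Cauchy–Schwarz, $r_ir_j\ge x_ix_j+\varepsilon^2$. Hence
$$
\varphi''(0)=\sum_{i,j}\hat V_{ij}^2\,\frac{r_ir_j+\varepsilon^2-x_ix_j}{2r_ir_j(r_i+r_j)}\ge\varepsilon^2\Omega,\qquad
\Omega:=\sum_{i,j}\frac{\hat V_{ij}^2}{r_ir_j(r_i+r_j)} .
$$
Finally $(Y\hat V)^4=(Y\hat VY)\hat V(Y\hat VY)\hat V$, so
$$
|\varphi^{(4)}(0)|\le\frac6\pi|V|^2\int_0^\infty|Y\hat VY|^2\,du=3|V|^2\Omega.\qquad\square
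$$

### A.2 Proof of Theorem 1

Constants $C$ depend only on $F,R,q,\gamma,B$. Set $\omega=h\varepsilon^{-2/3}$, and assume $\omega\le\min\{1,1/(2\gamma)\}$. Then $h$, $h/\sqrt\varepsilon$, $h^2/\varepsilon$ and $h^3/\varepsilon^2$ are all at most $\omega$.

**Step (i): reduction to bounded forces.** We have $H_0\le\bar H:=(\sqrt q+\gamma)B$. Let $\bar J=J_\star+3\bar H/\gamma$. Choose a smooth nondecreasing $\chi$ that is the identity on $(-\infty,\bar J+1]$ and constant on $[\bar J+2,\infty)$. Since $|\nabla R|^2\le2\|D^2R\|_\infty(R-\inf R)$, the first three derivatives of $\chi\circ R$ are bounded.

If (3) holds for $\chi\circ R$, then $H_k\le3H_0$ along its trajectory. That trajectory stays where $R\le\bar J$, so it is also the trajectory for $R$. We may therefore assume that $\nabla R$ is bounded. Then $|a_k|,|P_k|\le C$.

**Step (ii): basic estimates.** Let $f(X)=R(\mathbb EF(X))$. In bounded random directions, the chain rule gives $f'(\theta_k)[\xi]=\mathbb E\langle a_k,\xi\rangle$ and
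$$
|f''[\xi,\xi']|\le C\|\xi\|_2\|\xi'\|_2,\qquad|f'''[\xi,\xi',\xi'']|\le C\|\xi\|_2\|\xi'\|_2\|\xi''\|_\infty .\tag{7}
$$
The inequality $J_\star\le f(\theta_k-a_k/C)$ then yields $A_k\le CU_k$.

Let $\tau(t)=t/\sqrt{t^2+\varepsilon^2}$. Comparing singular values gives
$$
\Psi_\varepsilon\le d_\varepsilon\le2\Psi_\varepsilon,\quad
|\operatorname{Orth}_\varepsilon|^2\le d_\varepsilon/\varepsilon,\quad
|\operatorname{Orth}_\varepsilon(P)|\le\sqrt q\,\tau(|P|),\quad
d_\varepsilon(P)\ge|P|\tau(|P|).
$$
In particular $|P_k|^2\le Cd_\varepsilon(P_k)$. Since $\tau(t)t'\le t\tau(t)+t'\tau(t')$ for $t,t'\ge0$, we also get
$$
|\operatorname{Orth}_\varepsilon(P)|\,|P'|\le\sqrt q\,\big(d_\varepsilon(P)+d_\varepsilon(P')\big).\tag{8}
$$
Put $g_k=\operatorname{Orth}_\varepsilon(P_k)$, $v_k=\Delta P_k=\gamma h(a_k-P_k)$ and $I_k=A_k+D_k$, so that $I_k\le CH_k$. Almost surely,
$$
|g_k|\le\sqrt q,\quad|\Delta a_k|\le Ch\big(|g_{k+1}|+\mathbb E|g_{k+1}|\big),\quad|v_k|\le Ch,\quad|\Delta v_k|\le Ch^2 .\tag{9}
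$$
Moreover,
$$
\|g_{k+j}\|_2^2\le CI_k/\varepsilon,\qquad\|v_{k+j}\|_2^2\le Ch^2I_k\qquad(j=0,1,2).\tag{10}
$$
The case $j=0$ is immediate. The bound $\Delta\Psi_\varepsilon(P_k)\le\langle g_k,v_k\rangle+|v_k|^2/(2\varepsilon)$ gives $D_{k+1}\le CI_k$, and then (9) gives $A_{k+1}\le CI_k$. This proves the other cases.

Below, $\approx$ denotes equality up to an error bounded by $Ch\omega I_k$.

**Step (iii): potential energy.** Apply the trapezoidal rule to the derivative of $t\mapsto f(\theta_k-thg_{k+1})$. By (7) the error is $O(h^3\|g_{k+1}\|_2^2)$, so $\Delta U_k\approx-\frac h2\mathbb E\langle a_k+a_{k+1},g_{k+1}\rangle$. Hence
$$
\Delta\Big(\gamma U_k+\frac{\gamma h}2\mathbb E\langle a_k,g_k\rangle\Big)\approx-\frac{\gamma h}2\mathbb E\langle a_k,g_k+g_{k+1}\rangle .\tag{11}
$$

**Step (iv): kinetic energy.** Let $M_k=\nabla^2\Psi_\varepsilon(P_k)$. By (6) and Proposition 1,
$$
\Delta\Psi_\varepsilon(P_k)\le\frac12\langle g_k+g_{k+1},v_k\rangle-\frac1{12}\langle(\Delta M_k)v_k,v_k\rangle+\frac{|v_k|^2\langle\Delta g_k,v_k\rangle}{40\varepsilon^2}.\tag{12}
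$$
We show that the last two terms telescope. With $Z_k=|v_k|^2\langle g_k,v_k\rangle$,
$$
|v_k|^2\langle\Delta g_k,v_k\rangle=\Delta Z_k-\big\langle g_{k+1},\Delta(|v_k|^2v_k)\big\rangle .
$$
By (9), the final term is $O(h^2(|v_k|^2+|v_{k+1}|^2))$. Its expectation divided by $\varepsilon^2$ is $O(h^4I_k/\varepsilon^2)$. Therefore
$$
\varepsilon^{-2}\,\mathbb E\big[|v_k|^2\langle\Delta g_k,v_k\rangle\big]\approx\varepsilon^{-2}\Delta\mathbb EZ_k.\tag{13}
$$
Next,
$$
\langle(\Delta M_k)v_k,v_k\rangle=\Delta\langle M_kv_k,v_k\rangle-\langle M_{k+1}(v_k+v_{k+1}),\Delta v_k\rangle .
$$
By (2) and polarization, $\|D^3\Psi_\varepsilon\|\le C\varepsilon^{-2}$. Taylor expansion at $P_{k+1}$ gives
$$
M_{k+1}(v_k+v_{k+1})=g_{k+2}-g_k+O\big(\varepsilon^{-2}(|v_k|^2+|v_{k+1}|^2)\big).
$$
Paired with $\Delta v_k$, the remainder again has expectation $O(h^4I_k/\varepsilon^2)$.

Now $\Delta v_k=\gamma h(\Delta a_k-v_k)$. Since $\operatorname{Orth}_\varepsilon$ is $1/\varepsilon$-Lipschitz, $h\,\mathbb E\langle g_{k+2}-g_k,v_k\rangle=O(h^3I_k/\varepsilon)$. By (7), for either $j=k$ or $j=k+1$,
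$$
\mathbb E\langle\Delta a_k,\xi\rangle=-hf''(\theta_j)[g_{k+1},\xi]+O(h^2\|g_{k+1}\|_2\|\xi\|_2).
$$
Use $j=k+1$ for $\xi=g_{k+2}$ and $j=k$ for $\xi=g_k$. With $Q_k=f''(\theta_k)[g_k,g_{k+1}]$, we obtain
$$
\mathbb E\langle(\Delta M_k)v_k,v_k\rangle\approx\Delta\big(\mathbb E\langle M_kv_k,v_k\rangle+\gamma h^2Q_k\big).\tag{14}
$$

**Step (v): the modified Hamiltonian.** Define
$$
\hat H_k=H_k+\frac{\gamma h}2\mathbb E\langle a_k,g_k\rangle+\frac{\mathbb E\langle M_kv_k,v_k\rangle+\gamma h^2Q_k}{12}-\frac{\mathbb EZ_k}{40\varepsilon^2}.
$$
By (9) and (10),
$$
|\hat H_k-H_k|\le C\big(h/\sqrt\varepsilon+h^2/\varepsilon+h^3/\varepsilon^2\big)I_k\le C\omega H_k .
$$
Combining (11)–(14) cancels the force terms. Also $h\,\mathbb E\langle P_k,g_{k+1}\rangle\approx hD_{k+1}$ by (10). Thus
$$
\Delta\hat H_k\le-\frac{\gamma h}2(D_k+D_{k+1})+Ch\omega I_k.\tag{15}
$$

**Step (vi): alignment.** Following Mustafi et al., let $\mathcal C_k=\mathbb E\langle a_k,P_k\rangle$. Then $|\mathcal C_k|\le\frac12A_k+CD_k\le CH_k$, and
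$$
\Delta\mathcal C_k=\gamma h(A_k-\mathcal C_k)+\mathbb E\langle\Delta a_k,P_{k+1}\rangle\ge\frac{\gamma h}2A_k-Ch(D_k+D_{k+1}).
$$
Here we used (9), and then (8) with $P'=P_{k+1}$ and with $P$ equal to $P_{k+1}$ or to an independent copy of it.

Set $\mathcal L_k=\hat H_k-\alpha\mathcal C_k$. Choosing first $\alpha$ and then $\omega$ small, we obtain (3) from (15). Under the PL inequality, $I_k\ge\min\{1,2\lambda/\gamma\}H_k$, and (4) follows. $\square$

### A.3 Scalar reduction, absorbing set and small orbits

In mean matching with $P_0=0$, all particles share one momentum. As in Gonon et al. (2026), this momentum and the residual $\mathbb E\theta_k-W_\star$ stay diagonal in the initial singular frame. Let $p_k$ and $z_k$ be corresponding diagonal entries. Set
$$
s=\sqrt{1-\beta},\quad x_k=\frac{sz_k}\eta,\quad y_k=\frac{p_k}{L\eta s},\quad\psi(y)=\sqrt{y^2+\kappa^2}-\kappa,\quad g=\psi' .
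$$
From now on $g_k=g(y_k)$, and likewise for $\psi_k,g_k',g_k''$. Each mode contributes $L\eta^2x_k^2/(2s^2)$ to $J$, and (1) becomes
$$
y_{k+1}=\beta y_k+x_k,\qquad x_{k+1}=x_k-sg_{k+1}.\tag{16}
$$
This is an odd diffeomorphism $\mathcal M$ of $\mathbb R^2$ with Jacobian determinant $\beta$.

Put $v_k=\Delta y_k=x_k-s^2y_k$, $u_k=v_k+v_{k-1}$ and $w_k=v_k-v_{k-1}$. Then
$$
v_k=\beta v_{k-1}-sg_k,\qquad\text{equivalently}\qquad w_k=-s^2v_{k-1}-sg_k.\tag{17}
$$
Multiplying by $u_k$ gives
$$
\frac{1+\beta}2(v_k^2-v_{k-1}^2)+\frac{s^2}2u_k^2=-sg_ku_k.\tag{18}
$$
If $v_k\to0$, then (17) shows that the orbit tends to the origin. The linearization there has characteristic polynomial $t^2-(1+\beta-s/\kappa)t+\beta$. So this convergence is geometric when $s/\kappa<2(1+\beta)$.

**Lemma 1 (Absorbing set).** *For $s$ below an absolute constant and every $\kappa>0$, every orbit eventually satisfies $|x_k|,|v_k|,s|y_k|\le3$ and $|w_k|\le2s$.*

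*Proof.* Let $E_k=v_k^2+x_k^2+4\beta s\psi_k$. Square the updates of $v$ and $x$, and use $x_k=\beta v_k+s^2y_{k+1}$ and $g_{k+1}v_k\ge\Delta\psi_k$. This gives
$$
\Delta E_k\le s^2\big(2g_{k+1}^2-v_k^2-2sy_{k+1}g_{k+1}\big).
$$
If $\kappa\ge1/s$, then $g(y)^2\le syg(y)$. So $\sum v_k^2<\infty$ and the orbit tends to zero.

Let $\kappa<1/s$. Since $yg(y)\ge\psi(y)$, we have $\Delta E_k\le-s^2$ unless $v_k^2+2s\psi_{k+1}\le3$. In the latter case $|y_{k+1}|\le\psi_{k+1}+\kappa\le3/s$, and so
$$
E_{k+1}\le2v_k^2+4s\psi_{k+1}+O(s)\le7 .
$$
Hence $E_k\le7$ for all large $k$, which implies the bounds. $\square$

Lemma 1 proves Theorem 2(c).

**Lemma 2 (Small orbits converge).** *There is an absolute $c_0>0$ such that, for $s$ as in Lemma 1 with $s\le c_0\kappa$, every orbit with $\limsup|v_k|<c_0\kappa^3$ tends to zero.*

*Proof.* Sums run from a fixed late index to $n$. All relations between sums hold up to terms bounded in $n$, and constants are absolute. Let $\Sigma=\sum v_k^2$.

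By (17) and summation by parts,
$$
\sum w_k^2=\frac{s^2}2\sum w_k^2+s\sum v_k\Delta g_k .
$$
Thus $\sum w_k^2\le2s\Sigma/\kappa$, and $\sum u_k^2=4\Sigma-\sum w_k^2\ge3\Sigma$ if $c_0\le\frac12$. Let $e_k=\frac12(g_k+g_{k+1})v_k-\Delta\psi_k$. Summing (18) gives
$$
\tfrac34s\Sigma\le\Big|\sum e_k\Big|.\tag{19}
$$
Direct differentiation shows $|g^{(j+1)}|\le C\kappa^{-j}g'\le C\kappa^{-j-1}$ for $j\le3$. The second remainder bound in (6), with $|v_k|\le c_0\kappa^3$, therefore yields
$$
e_k=\tfrac1{12}v_k^2\Delta g_k'+O\big(c_0\,v_k^3\Delta g_k\big).
$$
Here $v_k^3\Delta g_k\ge0$, and $\sum v_k^3\Delta g_k=-\sum g_k(v_k^3-v_{k-1}^3)\le Cs\Sigma$.

For the main term, $\sum v_k^2\Delta g_k'=-\sum g_k'u_kw_k$. Taylor's formula gives
$$
g_k'u_k=(g_{k+1}-g_{k-1})-\tfrac12g_k''u_kw_k+O\big(c_0(v_k^2+v_{k-1}^2)\big).
$$
Multiply by $w_k$ and sum the three terms.

- The first contributes $O(s^2\Sigma/\kappa)$ by (17), because $g_k(g_{k+1}-g_{k-1})$ telescopes.
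- The second contributes $O(\kappa^{-2}\cdot c_0\kappa^3\cdot s\Sigma/\kappa)$.
- The third contributes $O(c_0s\Sigma)$.

Hence $|\sum e_k|\le Cc_0s\Sigma$. For small $c_0$, (19) shows that $\Sigma$ is bounded in $n$. $\square$

### A.4 The energy balance of one excursion

For $b>0$ and $\phi\in[0,1]$, let
$$
\tau_b(t)=\frac t{\sqrt{t^2+b^2}},\qquad\Gamma_b(\phi)=\phi+\sum_{j\ge0}\big(1-\tau_b(j+\phi)\big).
$$

**Lemma 3 (The Bessel series).** *We have*
$$
S_b(\phi)=\Gamma_b(1-\phi)-\Gamma_b(\phi),\qquad S_b'(\phi)=\sum_{j\in\mathbb Z}\tau_b'(j+\phi)-2 .
$$
*On $(0,\frac12)$, the function $S_b$ is positive, concave in $\phi$ and strictly decreasing in $b$. As $b\downarrow0$, it tends to $S_0(\phi):=1-2\phi$ in $C^1_{\rm loc}(0,1)$. The maximum in (5) is positive and is attained with $\phi\in(0,\frac12)$.*

*Proof.* The function $\Gamma_b(1-\phi)-\Gamma_b(\phi)$ has the displayed derivative and vanishes at $\frac12$. Its limit as $b\downarrow0$ follows from $\tau_b'(t)\le b^2/|t|^3$.

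Let $G_r(t)=(4\pi r)^{-1/2}e^{-t^2/4r}$. Then $\tau_b'=2\int_0^\infty e^{-z}G_{b^2/4z}\,dz$. Poisson summation gives
$$
\Gamma_b(1-\phi)-\Gamma_b(\phi)=\int_0^\infty e^{-z}\,\Upsilon\Big(\frac{b^2}{4z},\phi\Big)dz,\qquad
\Upsilon(r,\phi)=\sum_{j\ge1}\frac{2e^{-4\pi^2j^2r}}{\pi j}\sin2\pi j\phi .
$$
The identity $\int_0^\infty e^{-z-x^2/4z}dz=x\mathsf K_1(x)$ identifies this with $S_b$.

The function $\Upsilon$ is the periodic heat flow of $1-2\phi$. So $|\Upsilon|\le1$ and $\partial_r\Upsilon=\partial_\phi^2\Upsilon=2\vartheta_r'$, where $\vartheta_r$ is the periodic heat kernel. With $Q=e^{-4\pi^2r}$, Jacobi's product formula reads
$$
\vartheta_r(\phi)=\prod_{n\ge1}(1-Q^{2n})(1+2Q^{2n-1}\cos2\pi\phi+Q^{4n-2}).
$$
It shows that $\vartheta_r'<0$ on $(0,\frac12)$. This gives strict concavity in $\phi$ and strict monotonicity in $b$. Positivity follows from $S_b(0)=S_b(\frac12)=0$. Finally, $S_b(1-\phi)=-S_b(\phi)$, and $b^2S_b\to0$ uniformly as $b\to0$ or $b\to\infty$. $\square$

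**Lemma 4 (One excursion).** *Start (17) from $v_0=\nu$ and $y_0=-\phi\nu$. Let $T\ge1$ be the first index with $y_{T+1}<0$. Set $\nu'=-v_T$, $\phi'=y_T/\nu'\in[0,1)$ and $b=\kappa/\nu$. As $s\to0$, the following hold uniformly for bounded $\kappa>0$, for $\nu$ in a compact subset of $(0,\infty)$, and for $\phi\in[0,1]$.*

*(i) $T=2\nu/s+O(1)$. For $1\le k\le T$, we have $v_k=\nu-sk+O(s)$ and $y_k\ge c\min\{k-1,T-k\}$. The same holds for the time-reversed recursion $v_k=\beta^{-1}(v_{k-1}-sg_k)$.*

*(ii) $\nu'-\nu=s\big[\Gamma_b(1-\phi)-\Gamma_b(\phi')-\frac23\nu^2+o(1)\big]$.*

*(iii) If $\phi'=\phi$ lies in a compact subset of $(0,1)$, then $Ts\sum_{k=1}^Tg_k'=4+2S_b'(\phi)+o(1)$.*

*Proof.* (i) For $k\le3\nu/s$, either recursion has $v_k=O(1)$ and $w_k=-sg_k+O(s^2)$. With $\ell_k=1-g_k\ge0$, this gives
$$
v_k=\nu-sk+s\sum_{j=1}^k\ell_j+O(s).
$$
Drop the $\ell_j$ and sum, using $y_1\ge0$. For some integer $n=2\nu/s-O(1)$ and all $1\le k\le n$, we get
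$$
y_k\ge\tfrac s2(k-1)(n-k)\ge c\min\{k-1,n-k\}.
$$
When $y_k\ge0$ we have $\ell_k\le\min\{1,\kappa^2/y_k^2\}$. Hence $\sum_{k\le n}\ell_k=O(1)$, and $v_k=\nu-sk+O(s)$ up to $n$. It follows that $y_n=O(1)$ and $v_n=-\nu+O(s)$. Since $|w_k|\le2s$, we obtain $n\le T\le n+O(1)$, and the estimate for $v_k$ extends to $T$.

The lower bound on $y_k$ follows from the last display when $k\le3T/4$. For larger $k$ it follows from $v_k\le-\nu/3$ and $y_T\ge0$.

(ii) By (i), for each fixed $j\ge0$,
$$
y_{1+j}=\nu(j+1-\phi)(1+o(1)),\qquad y_{T-j}=\nu(j+\phi')(1+o(1)).\tag{20}
$$
We have $g(\nu t)=\tau_b(t)$ and $|yg'(y)|\le1$. Also $\ell_k=O(j^{-2})$ when $k$ is at distance at least $j$ from both $1$ and $T$. Therefore
$$
\sum_{k=1}^T\ell_ku_k=2\nu\big[\Gamma_b(1-\phi)-(1-\phi)-\Gamma_b(\phi')+\phi'\big]+o(1).
$$
Moreover,
$$
\sum_{k=1}^Tu_k=y_{T+1}+y_T-y_1-y_0=2\nu(\phi+\phi'-1)+O(s),\qquad\frac s2\sum_{k=1}^Tu_k^2=\frac43\nu^3+O(s).
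$$
Insert these in the sum of (18) over $1\le k\le T$, and use $\nu'=\nu+O(s)$.

(iii) Use (20) together with $\nu g'(\nu t)=\tau_b'(t)\le b^2/t^3$ and $|t\tau_b''(t)|\le3\tau_b'(t)$. This gives $\nu\sum g_k'=\sum_{j\in\mathbb Z}\tau_b'(j+\phi)+o(1)$. Conclude by Lemma 3 and $Ts=2\nu+O(s)$. $\square$

### A.5 Proof of Theorem 2(a)

If $c_0\kappa^3>3$, Lemmas 1 and 2 give convergence. We may therefore assume that $\kappa$ is bounded. Suppose an orbit does not converge, and shift time so that the bounds of Lemma 1 hold for all $k\ge0$. By Lemma 2, $|v_k|\ge3\nu_0:=c_0\kappa_\star^3$ infinitely often.

Call $k$ a *crossing* if $v_k\ne0$ and $\phi=-y_k/v_k\in[0,1)$. Its speed is $\nu=|v_k|$. There are arbitrarily late crossings of speed at least $2\nu_0$. To see this, suppose by symmetry that $v_k\ge3\nu_0$.

- If $y_k\le0$, move forward in time. We have $v_j\ge\beta v_{j-1}$ while $y_j\le0$.
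- If $y_k>0$, move backward in time. We have $v_{j-1}\ge v_j$ while $y_j>0$.

Since $|y_j|\le3/s$, in both cases we reach a crossing within $O(1/s)$ steps, with speed at least $(1-O(s))3\nu_0$.

By the time-reversed form of Lemma 4(i), a late crossing of speed $\nu'\in[\nu_0,3]$ ends an excursion that starts at an earlier crossing of speed $\nu=\nu'+O(s)$. Give each crossing the corrected speed $\Lambda=\nu+s\Gamma_{\kappa/\nu}(\phi)$. Lemmas 3 and 4(ii), with the uniform continuity of $\Gamma$, give
$$
\Lambda'-\Lambda=s\Big[S_{\kappa/\nu}(\phi)-\frac23\nu^2+o(1)\Big]\le s\Big[\frac23\nu^2\Big(\frac{\kappa_\star^2}{\kappa^2}-1\Big)+o(1)\Big]\le-c_\delta s .
$$
The first inequality is the definition (5), and $c_\delta>0$ depends only on $\delta$.

Start from a crossing of speed at least $2\nu_0$ and go backward. Each excursion increases $\Lambda$ by at least $c_\delta s$. Since $\Lambda=\nu+O(s)$, the speeds stay above $\nu_0$ and exceed $3$ within $O(s^{-2})$ steps. If the starting crossing is late enough, this contradicts Lemma 1.

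So every orbit converges. The convergence is geometric because $s/\kappa<2$. $\square$

### A.6 Proof of Theorem 2(b)

By compactness, it suffices to prove the claim eventually along every sequence with $s\to0$ and $\kappa\to\bar\kappa\in[0,\kappa_\star)$. Put $\bar b=\bar\kappa/\nu_\star<b_\star$ and $m(\phi)=S_{\bar b}(\phi)-\frac23\nu_\star^2$.

By (5), $\max S_{b_\star}=\frac23\nu_\star^2$. Lemma 3 therefore shows that $m$ is concave on $(0,\frac12]$, positive somewhere, and negative at $\frac12$. Fix $[\phi_-,\phi_+]\subset(0,\frac12)$ on which $m'<0$, with $m(\phi_-)>0>m(\phi_+)$.

**Step (i): existence of a cycle.** We use the Poincaré–Miranda theorem. It states that two continuous functions on a rectangle have a common zero if the first has opposite signs on one pair of opposite sides and the second has opposite signs on the other pair.

Consider the excursions of Lemma 4 on the rectangle $|\nu-\nu_\star|\le\sqrt s$, $\phi\in[\phi_-,\phi_+]$. Let $T_0=\lfloor2\nu_\star/s\rfloor$ and define
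$$
\Xi_1=T+\phi'-\phi-T_0,\qquad\Xi_2=(-v_{T_0}-\nu)/s .
$$
The function $\Xi_2$ is continuous. So is $\Xi_1$, because $T+\phi'$ is the first zero after time $1$ of the piecewise linear interpolant of $y$, and this zero is transversal by Lemma 4(i). Also $\Xi_1=2(\nu-\nu_\star)/s+O(1)$ has opposite signs on the sides $\nu=\nu_\star\pm\sqrt s$.

Where $\Xi_1=0$, the difference $\phi'-\phi$ is an integer, so $\phi'=\phi$ and $T=T_0$. At such points Lemma 4(ii) gives $\Xi_2=m(\phi)+o(1)$.

Clip $\Xi_2$ to the interval $[m(\phi)-e,\,m(\phi)+e]$, where $e=\frac12\min_\pm|m(\phi_\pm)|$. The clipped function is continuous and has opposite signs on the sides $\phi=\phi_\pm$. For small $s$ it equals $\Xi_2$ wherever $\Xi_1=0$. Hence $\Xi_1$ and $\Xi_2$ have a common zero.

At that zero, $(y_T,v_T)=-(y_0,v_0)$. Since $\mathcal M$ is odd, the orbit has period $2T$. By Lemma 4(i), $x_k=\nu-sk+O(s)$ for $0\le k\le T$. So the mean of $x_k^2$ over the cycle is $\nu_\star^2/3+o(1)$.

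**Step (ii): the cycle is attracting.** We adapt Lyapunov's classical stability criterion for Hill's equation. The coefficients $c_k=sg_k'>0$ are $T$-periodic. Since $\beta^T\to1$ and $m'<0$ on $[\phi_-,\phi_+]$, Lemma 4(iii) gives
$$
T\beta^{-T}\sum_{k=1}^Tc_k<4.\tag{21}
$$
The linearization of (17) is
$$
\beta^{-k}\Delta\xi_k-\beta^{-(k-1)}\Delta\xi_{k-1}=-\beta^{-k}c_k\xi_k .\tag{22}
$$
Its $T$-step matrix has determinant $\beta^T<1$. So an eigenvalue $\mu$ with $|\mu|\ge1$ would be real, and would give a nonzero real solution on $\mathbb Z$ with $\xi_{k+T}=\mu\xi_k$.

Suppose $\xi$ has one strict sign, say $\xi>0$, so that $\mu\ge1$. Then $\beta^{-k}\Delta\xi_k$ is strictly decreasing and tends to $0$ as $k\to-\infty$. Hence $\xi$ is strictly decreasing, which contradicts $\mu\ge1$.

Otherwise the piecewise linear interpolant of $\xi$ vanishes at some $t_0$, and hence at $t_0+T$. Multiplying (22) by $\xi_k$ and summing by parts gives
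$$
\int_{t_0}^{t_0+T}\beta^{-\lfloor t\rfloor}\xi'(t)^2\,dt=\sum_{t_0<k<t_0+T}\beta^{-k}c_k\xi_k^2 .
$$
On this interval $\int\xi'^2\ge4\max\xi^2/T$ by Cauchy–Schwarz, and the weights vary by a factor of at most $\beta^{-T}$. This contradicts (21). Both eigenvalues therefore lie inside the unit disk.

**Step (iii): capture from zero momentum.** Let $\mathcal B$ be the basin of the periodic point $(x_0,y_0)$ under $\mathcal M^{2T}$. It is an increasing union of preimages of a small open ellipse, so it is open and path connected. It satisfies $\mathcal M^{2T}\mathcal B=\mathcal B$, while $\mathcal M$ multiplies area by $\beta<1$. Hence $\mathcal B$ has infinite area and is unbounded.

Let $\mathcal D$ be the open set of initial points whose orbits satisfy $y_0<0<y_1$ and $y_{T+1}<0$. It contains the periodic point. On $\mathcal D$ we have $|y_0|\le v_0$, and $v_k<0$ for some $k\le T$. Since $v_k\ge\beta^kv_0-sk$, this forces
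$$
v_0\le\beta^{-T}sT=2\nu_\star+o(1).
$$
So $\mathcal D$ is bounded, and $\mathcal B$ must meet $\partial\mathcal D$.

At a point of $\mathcal B\cap\partial\mathcal D$, we have $y_k=0$ for some $k\in\{0,1,T+1\}$. There $|x_k|=|v_k|\le v_0+sk<5\nu_\star$. The point $(x_k,0)$ is attracted to the cycle, so $x_k\ne0$.

The basin of the cycle is open and symmetric under negation. It therefore contains $(x,0)$ for all $x$ in an open subinterval of $(0,5\nu_\star)$. Rescaling by $z=\eta x/s$ gives $\mathcal O$, and the mean computed in Step (i) gives the loss bound. $\square$
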